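# When the Triangle Inequality Is Sufficient for the Best-Line Limit

Claude

*Autonomous unpublished manuscript*

## Table of Contents

01 Training Forecasts and Fixed Lines

02 Forecast Error as a Distance

03 Chord and Curvature Geometry

04 Comparison and a Worked Check

05 Concluding Remarks

## 01 Training Forecasts and Fixed Lines

### From compressed histories to a question about lines

**Compression.** Over a short window, the updates of gradient descent put nearly all of their energy in one direction.

↓

**The limit of one direction.** Wu and Zhou (2026) show that, when the trajectory turns, every fixed line makes a first-order forecast error, whereas a suitable plane makes a second-order error. They find the exact constant for the best line.

↓

**The known argument.** Their proof outline localizes the optimal lines near the gradient, expands the error in a transverse tilt, and solves the limiting median problem.

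↓

**This note.** Pairing early horizons with late ones removes the unknown line before any expansion is made.

**Problem Statement:** Can the sharp constant be found without locating an optimal line?

### Related work: three sources

**Local training response.** Wu & Zhou (2026); Álvarez-Vizoso et al. (2015)

The theorems below are due to Wu and Zhou. Their outline is the closest earlier argument and the only one I know. Álvarez-Vizoso et al. relate the local SVD of a smooth curve to its Frenet frame and curvatures.

**Distances between lines.** Conway, Hardin & Sloane (1996); Mankovich et al. (2022)

The sine of the angle between two lines is their chordal distance. Identity (1) below is the rank-one case of equation (5.4) of Conway, Hardin and Sloane. Mankovich et al. study minimizers of sums of chordal distances.

**Medians and matchings.** Fekete & Meijer (2000)

By the triangle inequality, any matching of a set of points is no longer than the sum of their distances to any center. This classical bound is the tool used here.

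### Scope and contributions

**Best-line limit.** I take the sharp best-line result, Theorem 2 of Wu and Zhou, as their main theorem. It is proved at full strength from one Taylor expansion and one triangle inequality.

**Planes and history.** Their capture conditions, exact-history recovery and energy law are then derived from the same expansion, so the whole line-versus-plane separation is covered. The main proof uses none of these results.

## 02 Forecast Error as a Distance

**Setup:** What is being minimized?

### One loss, one anchor, one window

Let $L:\mathbb R^n\to\mathbb R$ have a Lipschitz Hessian near $\theta_0$. Convexity is not assumed. Put

$$\theta_{t+1}=\theta_t-\eta g_t,\qquad g_t=\nabla L(\theta_t),\qquad H_t=\nabla^2L(\theta_t),$$

and assume $g_0\ne0$. Write

$$q_t=-g_t/\|g_t\|,\qquad \beta_t=\|(I-q_tq_t^\top)H_tq_t\|.$$

Fix a history length $P\ge2$ and a horizon $H\ge2$. The anchor is $a=P$, and the true displacements are $\Delta_h=\theta_{a+h}-\theta_a$. A forecast $y_1,\dots,y_H$ of these displacements has error

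$$E=\frac1H\sum_{h=1}^H\frac{\|\Delta_h-y_h\|}{\|\Delta_h\|}.$$

The class $\mathcal A_1(\eta)$ consists of all forecasts $y_h=c_hw$ with $w\ne0$ and $c_h\in\mathbb R$. Both $w$ and the $c_h$ may depend on $\eta$ and on the entire trajectory.

All estimates are for $\eta\downarrow0$ with $L,\theta_0,P,H$ fixed.

### Relative error to a line obeys the triangle inequality

For nonzero $x,w$, let $\pi_w=ww^\top/\|w\|^2$ and

$$d(x,w)=\min_{c\in\mathbb R}\frac{\|x-cw\|}{\|x\|}=\frac{\|(I-\pi_w)x\|}{\|x\|}.$$

Expanding the squares gives

$$d(x,w)^2=1-\frac{\langle x,w\rangle^2}{\|x\|^2\|w\|^2}=\frac12\|\pi_x-\pi_w\|_F^2. \tag{1}$$

Hence $d$ is symmetric, is unchanged by rescaling either argument, and satisfies the triangle inequality.

## 03 Chord and Curvature Geometry

**Results:** How much do the distances between the true displacements determine?

### The gradient is affine in time up to second order

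For small $\eta$, the first $P+H$ steps stay in a fixed ball on which the gradient is bounded and the Hessian is Lipschitz. Each step has length $O(\eta)$. For $0\le s,t\le P+H$ we therefore have $g_t=g_s+O(\eta)$, and so $\theta_t-\theta_s=-(t-s)\eta g_s+O(\eta^2)$. Taylor's formula gives

$$g_t=g_s-(t-s)\eta H_sg_s+O(\eta^2). \tag{2}$$

In particular, $\|g_t\|=\Theta(1)$, and $\|\Delta_h\|=\Theta(\eta)$ for $1\le h\le H$.

### The middle chord attains the sharp constant

**Theorem A (best fixed line; Wu–Zhou, Theorem 2).**

$$\inf_{\mathcal A_1(\eta)}E=c_H^*\beta_0\eta+O(\eta^2),\qquad c_H^*=\frac{\lfloor H^2/4\rfloor}{2H}.$$

The line spanned by $\Delta_{\lceil H/2\rceil}$ attains this value up to $O(\eta^2)$.

### Proof: pair each horizon with its mirror image

**Distances between chords.** Take $s=0$ in (2) and average over $t=P,\dots,P+h-1$:

$$x_h:=\frac{\Delta_h}{h\eta\|g_0\|}=q_0-\eta\Big(P+\frac{h-1}2\Big)H_0q_0+O(\eta^2).$$

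Thus $\|x_h\|=1+O(\eta)$ and $\pi_{x_k}=q_0q_0^\top+O(\eta)$. Since $(I-\pi_{x_k})x_k=0$,

$$d(\Delta_h,\Delta_k)=\frac{\|(I-\pi_{x_k})(x_h-x_k)\|}{\|x_h\|}=\frac{|h-k|}2\,\beta_0\eta+O(\eta^2). \tag{3}$$

**Pairing.** With its best coefficients, the line spanned by $w$ has error $\frac1H\sum_h d(\Delta_h,w)$. Put $h'=H+1-h$ and $m=\lceil H/2\rceil$. Every $w\neq 0$ satisfies

$$d(\Delta_h,\Delta_{h'})\le d(\Delta_h,w)+d(\Delta_{h'},w).$$

Summing over $h$ gives a lower bound, and choosing $w=\Delta_m$ gives an upper bound:

$$\frac1{2H}\sum_{h=1}^Hd(\Delta_h,\Delta_{h'})\ \le\ \inf_{\mathcal A_1(\eta)}E\ \le\ \frac1H\sum_{h=1}^Hd(\Delta_h,\Delta_m). \tag{4}$$

The index $m$ lies between $h$ and $h'$, so $|h-h'|=|h-m|+|h'-m|$. Therefore

$$\frac12\sum_{h=1}^H|h-h'|=\sum_{h=1}^H|h-m|=\binom m2+\binom{H-m+1}2=\lfloor H^2/4\rfloor.$$

By (3), both ends of (4) equal $c_H^*\beta_0\eta+O(\eta^2)$. ∎

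This completes the proof of the main theorem. It also covers $\beta_0=0$. For the companion results, assume $\beta_0>0$, as Wu and Zhou do.

### Restricted dynamics are nearly as good as projection

Let $\Pi$ be an orthogonal projector, fixed across the window but otherwise depending arbitrarily on $\eta$. Put $N=I-\Pi$. There are two forecasts to compare.

- The best representation, $y_h=\Pi\Delta_h$, has error $E_{\rm rep}(\Pi)$.
- The restricted dynamics, $\hat z_{h+1}=\hat z_h-\eta\Pi(g_a+H_a\hat z_h)$ with $\hat z_0=0$, have error $E_{\rm dyn}(\Pi)$.

The following estimate is in the spirit of Céa's lemma for Galerkin methods (Céa, 1964).

**Lemma.** Uniformly in $\Pi$,

$$E_{\rm rep}\le E_{\rm dyn}\le(1+O(\eta))E_{\rm rep}+O(\eta^2). \tag{5}$$

*Proof.* The first inequality holds because $\hat z_h$ lies in the range of $\Pi$. For the second, put $e_h=\Delta_h-\hat z_h$, with $\Delta_0=e_0=0$. Sum the two recurrences and use $g_{a+j}=g_a+H_a\Delta_j+O(\eta^2)$. This gives

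$$e_h=N\Delta_h-\eta\Pi H_a\sum_{j<h}e_j+O(\eta^3).$$

Take norms, divide by $\|\Delta_h\|$, and average. All the denominators are $\Theta(\eta)$, so

$$E_{\rm dyn}\le E_{\rm rep}+O(\eta)E_{\rm dyn}+O(\eta^2).$$

Move the middle term to the left. ∎

### Capturing two gradients captures them all

**Theorem B (capture conditions; Wu–Zhou, Theorem 1).** The following are equivalent:

1. $E_{\rm dyn}(\Pi)=O(\eta^2)$.
2. $E_{\rm rep}(\Pi)=O(\eta^2)$.
3. $\|Nq_a\|=O(\eta^2)$ and $\|NH_aq_a\|=O(\eta)$.

*Proof.* Statements 1 and 2 are equivalent by (5). Statement 2 says that $N\Delta_h=O(\eta^3)$ for all $h\le H$. Since $\Delta_{j+1}-\Delta_j=-\eta g_{a+j}$, this holds exactly when $Ng_t=O(\eta^2)$ for $a\le t<a+H$. By (2) with $s=a$,

$$-Ng_t/\|g_a\|=Nq_a-(t-a)\eta NH_aq_a+O(\eta^2),\qquad 0\le t\le P+H. \tag{6}$$

Statement 3 makes (6) $O(\eta^2)$ at every $t$. Conversely, suppose (6) is $O(\eta^2)$ at two distinct times. Subtraction gives $NH_aq_a=O(\eta)$, and substitution gives $Nq_a=O(\eta^2)$. Since $H\ge2$, statement 2 supplies two such times. ∎

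Wu and Zhou also obtain necessity from two horizons. In (6) the two times may equally lie in the past, which gives the next result.

### Exact history inherits the accuracy of the curvature plane

Let $U=-\eta[g_0,\dots,g_{P-1}]$ be the matrix of past updates, with singular values $\sigma_1\ge\sigma_2\ge\cdots$. The space HistSVD$k$ is spanned by its top $k$ left singular vectors. Also let $\mathrm{K1}=\operatorname{span}\{g_a\}$ and $\mathrm{K2}=\operatorname{span}\{g_a,H_ag_a\}$.

We use the theorem of Eckart and Young (1936): among orthogonal projectors of rank at most $k$, the one onto HistSVD$k$ minimizes $\|(I-\Pi)U\|_F^2$, and the minimum is $\sum_{i>k}\sigma_i^2$.

**Corollary C (sufficient planes; Wu–Zhou).** Both K2 and HistSVD2 have $E_{\rm dyn}=O(\eta^2)$. Moreover,

$$T_2:=\sum_{i>2}\sigma_i^2/\|U\|_F^2=O(\eta^4).$$

*Proof.* For K2, both residuals in statement 3 vanish. Theorem B applies, and (6) gives $\|NU\|_F=O(\eta^3)$.

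By minimality, HistSVD2 also has $\|NU\|_F=O(\eta^3)$. For this space, (6) is therefore $O(\eta^2)$ at $t=0$ and $t=1$, which implies statement 3 as above. The bound on $T_2$ follows from $\|U\|_F^2=\Theta(\eta^2)$. ∎

### The same distances determine historical energy

Put $M=1-\sigma_1^2/\|U\|_F^2$. Let $z_h$ be the forecast of the dynamics with $\Pi=I$ (LocalFull), and let $\hat z_h$ be the forecast of the dynamics restricted to K1. The omitted response is

$$R=\frac1H\sum_{h=1}^H\frac{\|z_h-\hat z_h\|}{\|\Delta_h\|}.$$

**Theorem D (energy law; Wu–Zhou, Theorem 4).** With $C_P=(P^2-1)/12$ and $C_H=(H-1)/4$,

$$M=C_P(\beta_0\eta)^2+O(\eta^3),\qquad R=C_H\beta_a\eta+O(\eta^2)=\frac{C_H}{\sqrt{C_P}}\sqrt M+O(M).$$

*Proof.* The numbers $\lambda_i=\sigma_i^2/\|U\|_F^2$ sum to one. Apart from zeros, they are the eigenvalues of

$$\frac{UU^\top}{\|U\|_F^2}=\sum_{t<P}p_t\pi_{g_t},\qquad p_t=\frac{\eta^2\|g_t\|^2}{\|U\|_F^2}=\frac1P+O(\eta).$$

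Apply the calculation in (3) to $-g_t/\|g_0\|=q_0-t\eta H_0q_0+O(\eta^2)$. It gives $d(g_s,g_t)=|s-t|\beta_0\eta+O(\eta^2)$. Since $\operatorname{tr}(\pi_x\pi_w)=1-d(x,w)^2$ and $P^{-2}\sum_{s,t<P}(s-t)^2=2C_P$,

$$V:=1-\sum_i\lambda_i^2=\sum_{s,t<P}p_sp_t\,d(g_s,g_t)^2=2C_P(\beta_0\eta)^2+O(\eta^3).$$

From $\sum_i\lambda_i^2\le\lambda_1=1-M$ we get $M\le V=O(\eta^2)$. From $\sum_{i\ge2}\lambda_i^2\le M^2$ we get $V=2M+O(M^2)$. The formula for $M$ follows.

The line K1 is spanned by $\Delta_1$, so (3) gives $E_{\rm rep}(\mathrm{K1})=C_H\beta_0\eta+O(\eta^2)$. By (5), $E_{\rm dyn}(\mathrm{K1})$ has the same expansion. The triangle inequality and (5) also give

$$|R-E_{\rm dyn}(\mathrm{K1})|\le E_{\rm dyn}(I)=O(\eta^2).$$

Finally, $\beta_a=\beta_0+O(\eta)$, because $q_a=q_0+O(\eta)$ and $H_a=H_0+O(\eta)$. Since $\beta_0>0$, we have $M=\Theta(\eta^2)$ and $\sqrt M=\sqrt{C_P}\,\beta_0\eta+O(\eta^2)$. Both formulas for $R$ follow. ∎

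### The two threshold rules follow

**Fixed threshold.** Since $M\to0$, a fixed retained-energy threshold $\tau\in(0,1)$ is met at rank one for all small $\eta$. Theorem A then forces an error of at least $c_H^*\beta_0\eta+O(\eta^2)$.

**Scale-dependent threshold.** For fixed $\kappa\in(0,1)$ and small $\eta$, we have $T_2\le\kappa M<M$. The threshold $1-\kappa M$ is therefore first met at rank two, and Corollary C gives error $O(\eta^2)$.

## 04 Comparison and a Worked Check

### Pairing removes three steps

The table lists what is needed to complete each route to Theorem A.

| Step | Localization and tilt | Pairing |
|---|---|---|
| Expand the true directions | Needed | Needed |
| Prove that optimal lines lie near $q_a$ | Needed | Not needed |
| Expand the error uniformly over the tilted lines | Needed | Not needed |
| Reduce a vector tilt to one scalar | Needed | Not needed |
| Obtain the constant | Minimize over the scalar | Evaluate the two ends of (4) |

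Pairing is also the usual proof that a median minimizes a sum of absolute deviations. The saving comes from applying it to the exact error, which (1) permits. Neither end of (4) contains an unknown line, so only finitely many distances along the trajectory have to be expanded.

The comparison is with the proof idea in Wu and Zhou's talk. The talk also reports numerical lower and upper best-line bounds without giving their formulas, and these may be related to (4). I claim no novelty for that inequality itself. The contribution is its use as the whole proof of the sharp asymptotics.

### A two-dimensional example confirms the coefficient

Take $L(x,y)=-x+\frac12(y-1)^2$ and $\theta_0=0$. Then $-g_t=(1,(1-\eta)^t)$ and $\beta_0=\frac12$. The displacement $\Delta_h$ is parallel to $(1,b_h)$, where

$$b_1=(1-\eta)^P,\qquad b_2=(1-\eta)^P(1-\eta/2).$$

For $H=2$, the two ends of (4) coincide exactly. Hence

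$$\inf_{\mathcal A_1(\eta)}E=\frac{|b_1-b_2|}{2\sqrt{(1+b_1^2)(1+b_2^2)}}=\frac\eta8+O(\eta^2),$$

in agreement with $c_2^*\beta_0=\frac14\cdot\frac12$.

## 05 Concluding Remarks

**Lines.** The directions of the displacements are equally spaced to first order. Mirror pairs give the lower bound, and the middle chord matches it.

**Planes.** The gradients are affine in time up to $O(\eta^2)$. A space that holds two of them to this accuracy holds them all.

**Scope.** These proofs concern gradient descent on one fixed loss over a fixed window. The talk's separate proposition on changing losses and its experiments are not treated.
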